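# Parameterized Verification of Canonical Threshold Automata with Resets: A Classification by Resilience Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold automata model fault-tolerant distributed algorithms, and have been extended with resets of shared variables. We ask for which resilience conditions verification remains decidable in the presence of resets. We answer this for canonical automata, which have unit increments, no increments on cycles, and no decrements. Resets may occur anywhere. Fix a resilience condition, the number of processes as a function of the parameters, and a finite set of thresholds. Outside a degenerate case, parameterized coverability is then NP-complete, EXPSPACE-complete, Ackermann-complete or undecidable, and one can compute which case holds. It is undecidable exactly when some threshold can tend to infinity while being a vanishing fraction of the number of processes. For example, with $n$ processes and thresholds $1$, $t+1$ and $n-t$, it is decidable under $n=3t+1$ and undecidable under $n>3t$. We also classify coverability for automata with lower guards only, assuming that $1$ is a threshold and that the number of processes is unbounded. There the answer is determined by the Pareto-optimal parameter values.

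## 1 Introduction

A fault-tolerant distributed algorithm comes with a *resilience condition*, which relates the number $n$ of processes to the number $t$ of faults that it tolerates. Some descriptions require $n>3t$, others fix $n=3t+1$, and the choice is usually regarded as a matter of presentation. For classical threshold automata (TAs) [14], whose shared variables only increase, the choice does not affect decidability: parameterized reachability is in NP even when the resilience condition is part of the input [2].

Baumeister, Eichler, Jacobs, Sakr and Völp [3] extended TAs by decrements and resets, and gave semi-decision procedures for the extended model. Their abstraction retains only the order of the thresholds. The resilience condition and the number of processes return only when an abstract error path is tested for spuriousness, and this phase may diverge if the error graph has a cycle with a reset. This raises a question: *does it depend on the resilience condition whether a terminating procedure exists?*

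We study this question for *canonical* TAs [15], in which no variable is incremented on a cycle, and we add resets without restriction. In this class a process sends a bounded number of messages. The system can still run for unboundedly many rounds if different processes speak in different rounds, as in committee-based protocols [10]. Algorithms in which one process sends in unboundedly many rounds are outside the class. If increments on cycles are allowed, any unbounded threshold already gives undecidability (Corollary 1).

For canonical automata, the answer depends on how fast the thresholds can grow relative to the number of processes. Table 1 shows some instances. Rows 6 and 7 use the thresholds that occur in models of the Red Belly blockchain consensus [6].

**Table 1.** Coverability for canonical TAs with resets, with $N$ processes. The name of a class denotes completeness. Wherever $f$ occurs, $f\le t$ is also required.

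| | $N$ | Thresholds | Resilience | All guards | Lower guards only |
|---|---|---|---|---|---|
| 1 | $n-f$ | $n-t-f$ | $n>3t$ | NP | in NP |
| 2 | $n$ | $t+1,\ n-t$ | $n=3t+1$ | NP | in NP |
| 3 | $n$ | $1,\ t+1,\ 2t+1$ | $n>3t,\ t=1$ | EXPSPACE | PSPACE |
| 4 | $n$ | $1,\ t+1,\ n-t$ | $n=3t+1$ | Ackermann | Ackermann |
| 5 | $n$ | as in row 4 | $n>3t$ | undecidable | undecidable |
| 6 | $n-f$ | $1,\ t+1-f,\ 2t+1-f,\ n-t-f$ | $n=3t+1$ | undecidable | Ackermann |
| 7 | $n-f$ | as in row 6 | $n>3t$ | undecidable | undecidable |

**Contributions.** For canonical TAs with resets,

1. we determine the complexity of coverability and reachability for every fixed non-degenerate choice of resilience condition, process count and thresholds (Sect. 3),
2. we give a decision procedure for all decidable cases, based on the fact that only boundedly many resets matter to thresholds of linear size (Sect. 4),
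3. we show that one threshold of intermediate growth suffices for undecidability, even for acyclic automata (Sect. 5),
4. we classify coverability for automata without upper guards, when $1$ is a threshold and the number of processes is unbounded (Sect. 6).

The proofs are in Appendix A.

## 2 System Model

We use the model of [3] with unit increments and without decrements. We separate its arithmetic part from the automaton.

**Definition 1.** An *environment* is a tuple $E=(\Pi,RC,N,\Theta)$ where:

- $\Pi$ is a finite set of parameters over $\mathbb N_0$.
- $RC$ is a formula of linear integer arithmetic over $\Pi$. Its solutions are called *admissible*.
- $N$ is an affine function that maps admissible vectors to $\mathbb N_0$. It gives the number of processes.
- $\Theta$ is a finite set of *thresholds*, i.e., affine functions of the parameters with rational coefficients.

**Definition 2.** A *reset automaton* over $\Theta$ is a tuple $A=(L,\mathcal I,\Gamma,\mathcal R)$ of finite sets of locations, initial locations $\emptyset\ne\mathcal I\subseteq L$, shared variables and rules. A *rule* is a tuple $(\mathit{from},\mathit{to},\varphi,\mathit{inc},\tau)$ where:

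- $\mathit{from},\mathit{to}\in L$.
- $\varphi$ is a conjunction of *lower guards* $x\ge\theta$ and *upper guards* $x<\theta$, with $x\in\Gamma$ and $\theta\in\Theta$.
- $\mathit{inc}$ and $\tau$ are disjoint subsets of $\Gamma$, the variables to be incremented and to be reset.

We call $A$ a *canonical reset automaton* (CRA) if $\mathit{inc}=\emptyset$ for every rule on a cycle of the location graph.

**Profiles.** The *profile* of an admissible vector $\mathbf p$ is the vector $s$ with entries $s_N=N(\mathbf p)$ and $s_\theta=\max(0,\lceil\theta(\mathbf p)\rceil)$ for $\theta\in\Theta$. The behavior of an automaton depends on $\mathbf p$ only through $s$. We write $S_E$ for the set of profiles. We call $E$ *degenerate* if no profile has both $s_N\ge1$ and some $s_\theta\ge1$. In that case guards play no role.

**Semantics.** Fix a profile $s$. A configuration is a pair $(\mathbf k,\mathbf g)\in\mathbb N_0^L\times\mathbb N_0^\Gamma$. It is initial if $\mathbf g=0$ and $\mathbf k$ distributes $s_N$ processes over $\mathcal I$. A rule is enabled if $\mathbf k[\mathit{from}]\ge1$ and $\mathbf g$ satisfies $\varphi$, where $\theta$ has value $s_\theta$. It moves one process from $\mathit{from}$ to $\mathit{to}$, adds one to the variables in $\mathit{inc}$, and sets those in $\tau$ to zero. A *path under $s$* is a finite sequence of such steps from an initial configuration.

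In a CRA, a process that increments a variable leaves its strongly connected component of the location graph. Hence

$$\text{a path under } s \text{ has at most } |L|\cdot s_N \text{ incrementing steps.}\tag{1}$$

*Example 1.* Let $N=n$ and $\mathcal I=\{v_0,v_1\}$. While $y<t+1$, a process in $v_b$ may move to $\mathit{wait}$ and increment $x_b$ and $y$. From $\mathit{wait}$ it decides $b$ if $x_b\ge t+1$. A self-loop on $\mathit{wait}$ resets all variables if $y\ge t+1$, $x_0<t+1$ and $x_1<t+1$. In this CRA, committees of $t+1$ processes vote until one is unanimous. Under $n=3t+1$ at most two committees complete their vote. Under $n>3t$ there is no bound.

**Known results.** A *vector addition system with states* (VASS) is a finite graph whose edges add integer vectors to counters that must remain non-negative. We use the following facts.

- A subset of $\mathbb N_0^d$ that is definable in linear integer arithmetic is *semilinear*: it is a finite union of *linear sets* $b+\mathbb N_0u_1+\dots+\mathbb N_0u_r$, with *base* $b$ and *periods* $u_i$ in $\mathbb N_0^d$ [12]. Such a representation is computable in elementary time. Satisfiability of existential formulas is in NP.
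- Coverability in VASS is in EXPSPACE [22]. Reachability is decidable [20] in Ackermannian time [18]. The latter extends to semilinear targets, by subtracting a base and its periods at the end of a run.
- Consider VASS whose edges change one counter by one and whose counters start at zero. Reaching a given state is EXPSPACE-hard [19]. Reaching it with all counters zero is Ackermann-hard [8, 17]. As usual, Ackermann-completeness refers to primitive recursive reductions.
- Halting of two-counter machines started at zero is undecidable [21].

## 3 Specifications and Types of Environments

A *specification* is a pair $(\kappa,Z)$ with $\kappa\in\mathbb N_0^L$ and $Z\subseteq L$. A configuration satisfies it if $\mathbf k\ge\kappa$ and $\mathbf k[\ell]=0$ for all $\ell\in Z$.

**Definition 3.** Let $T$ be a set of profiles. The *parameterized reachability problem* $\mathrm{Reach}(T)$ asks, given a CRA and a specification, whether some path under some $s\in T$ ends in a configuration that satisfies the specification. The *parameterized coverability problem* $\mathrm{Cov}(T)$ is the case $Z=\emptyset$.

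This includes general coverability in the sense of [3], with $\kappa$ in binary. In all our lower bounds, $\kappa$ asks for one process in one location.

**Definition 4.** A sequence $s^1,s^2,\dots$ of profiles is *growing* if $s^i_N\to\infty$. Along such a sequence, a threshold $\theta$ is

- *small* if $s^i_\theta$ is a positive constant,
- *intermediate* if $s^i_\theta\to\infty$ and $s^i_\theta/s^i_N\to0$,
- *large* if $\liminf_i s^i_\theta/s^i_N>0$.

A set $T$ of profiles has *type 3* if some growing sequence in $T$ has an intermediate threshold. Otherwise, it has *type 2* if some growing sequence in $T$ has both a small and a large threshold. Otherwise, it has *type 1* if some growing sequence in $T$ has a small threshold, and *type 0* if none has.

**Theorem 1.** Let $E$ be a fixed non-degenerate environment. The type of $S_E$ is computable from $E$, and it determines the complexity of both problems for CRAs:

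| Type of $S_E$ | $\mathrm{Cov}(S_E)$ | $\mathrm{Reach}(S_E)$ |
|---|---|---|
| 0 | NP-complete | NP-complete |
| 1 | EXPSPACE-complete | Ackermann-complete |
| 2 | Ackermann-complete | Ackermann-complete |
| 3 | undecidable | undecidable |

All lower bounds hold for automata with an acyclic location graph.

*Example 2.* In row 4 of Table 1, the threshold $1$ is small and the other two are large along every growing sequence. In row 5, the choice $t=i$ and $n=4i^2$ makes $t+1$ intermediate. In rows 6 and 7, the choice $t=i^2$, $f=t-i$ and $n=3t+1$ makes $t+1-f$ intermediate.

The proof starts by replacing limits with explicit bounds. For an integer $C\ge1$, we call a set $T$ of profiles

- *$C$-separated* if $s_\theta\le C$ or $s_N\le Cs_\theta$, for all $s\in T$ and $\theta\in\Theta$,
- *$C$-dense* if $s_\theta=0$ or $s_N\le Cs_\theta$, for all $s\in T$ and $\theta\in\Theta$,
- *rigid* if every threshold is constant on $T$ and $s_N$ is unbounded on $T$.

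**Lemma 1.** The type of a semilinear set $T$ of profiles is computable. Moreover:

(a) In type 3, $T$ contains a set $b+\mathbb N_0u+\mathbb N_0v$ with $u_N>0$, and with $u_\theta=0<v_\theta$ for some $\theta$.

(b) In types 0, 1 and 2, $T$ is $C$-separated for a computable $C$.

(c) In types 1 and 2, $T$ contains a set $b+\mathbb N_0u$ with $u_N>0$, and with $u_\theta=0<b_\theta$ for some $\theta$. In type 2 we can also require $u_\eta>0$ for some $\eta\in\Theta$.

(d) In type 0, $T$ is $C$-dense for some $C$. In type 1, $T$ is a finite union of $C$-dense and rigid linear sets.

## 4 Checking Parameterized Reachability

By (1), a variable can climb to a threshold of linear size only boundedly often. It can still be reset unboundedly often, and these resets may be what keeps an upper guard true. We show that boundedly many of them suffice for this purpose.

### 4.1 Shadow Values

Fix a profile $s$ and a set $H\subseteq\Theta$. The *context* of a valuation of $\Gamma$ is the truth assignment that it induces on the guards $x\ge\theta$ with $x\in\Gamma$ and $\theta\in H$.

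Consider a sequence of rules, not necessarily a path, in which some steps are *marked*. The marked steps cut the sequence into *segments* of unmarked steps, which may be empty. The *real value* of $x$ at a position is obtained by applying all earlier updates, starting from zero. The *shadow value* $\hat x$ is obtained in the same way, except that resets in unmarked steps are ignored. Thus $x\le\hat x$, and shadow values do not decrease within a segment.

We call $x$ *stale* if it has been reset and its most recent reset is unmarked. If $x$ is not stale, then $x=\hat x$. The marking is *faithful* if, whenever $x$ is stale, $\hat x<s_\theta$ for all $\theta\in H$. It follows that

$$\text{under a faithful marking, real and shadow values always have the same context.}\tag{2}$$

**Lemma 2.** Suppose that $s_\theta\ge1$ and $s_N\le Cs_\theta$ for all $\theta\in H$. Then every path of a CRA under $s$ has a faithful marking of at most
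$$K=(2C|L||\Gamma|+1)(|\Gamma||\Theta|+1)$$
steps such that the context is constant on every segment.

### 4.2 Decision Procedures

For a separated set of profiles, thresholds of value at most $C$ can be evaluated in the finite control of a VASS. By Lemma 2, the other thresholds need to be compared with the shadow values only at the ends of boundedly many segments. These comparisons can be postponed to the end of the run.

**Theorem 2.** There is an algorithm that takes an integer $C$, a $C$-separated semilinear set $T$, a CRA and a specification, and solves this instance of $\mathrm{Reach}(T)$ in Ackermannian time.

For dense sets the segments can also be reordered. This extends the completeness of bounded model checking [14] to automata with resets. We write $r^c$ for $c$ consecutive applications of the rule $r$.

**Theorem 3.** Let $T$ be $C$-dense and $s\in T$. Every vector $\mathbf k$ that a CRA reaches under $s$ is reached under $s$ by a path $r_1^{c_1}\cdots r_m^{c_m}$ with $m\le K+(K+1)|\mathcal R|$. If $T$ is also fixed and semilinear, then $\mathrm{Reach}(T)$ is in NP.

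**Lemma 3.** For a fixed rigid set $T$, $\mathrm{Cov}(T)$ is in EXPSPACE. Its restriction to automata without upper guards is in PSPACE.

## 5 Lower Bounds via a Single Threshold

A reduction for a fixed environment cannot choose its thresholds, and it must be sound for all admissible parameters. In particular, the threshold $1$ may be unavailable. We therefore build a sequential controller from an arbitrary threshold.

**Programs.** A *program* is a finite graph with an initial state $q_0$, shared variables and counters. All variables and counters start at zero. An edge carries a guard, increments and resets, as a rule does. It may also carry one counter operation: $\mathsf{put}\ c$ adds one to $c$, and $\mathsf{take}\ c$ subtracts one and blocks if $c=0$. Programs are run under a profile.

**From programs to automata.** Fix a program $P$, a threshold $\theta$ and an integer $M\ge1$. Subdivide every edge into three, keeping its label on the first part. The graph then has no self-loops, and any two states are joined by at most one edge, counting both directions.

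The automaton $A(P,\theta,M)$ has locations $f_0,\dots,f_M$ and one location for each counter. Only $f_0$ is initial. Its variables are those of $P$, a variable $\iota$, and a variable $z_q$ for each state $q$. The current state is the one whose variable is below $\theta$. There are three kinds of rules:

- *Init* has guard $\iota<\theta$. It increments $\iota$ and all $z_q$ with $q\ne q_0$.
- *Fire*, for an edge $e=(q,q')$, requires the guard of $e$, $\iota\ge\theta$, $z_q<\theta$, and $z_{q''}\ge\theta$ for all $q''\ne q$. It performs the increments and resets of $e$, and it resets $z_{q'}$.
- *Refill*, for an edge $(q,q')$, requires $\iota\ge\theta$, $z_q<\theta$ and $z_{q'}<\theta$. It increments $z_q$.

A *Fire* rule for $\mathsf{put}\ c$ leads from $f_0$ to $c$, and one for $\mathsf{take}\ c$ leads from $c$ to $f_M$. Every other rule has a copy from $f_h$ to $f_{h+1}$ for each $h<M$. The location graph is acyclic.

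**Lemma 4.** Let $s$ be any profile.

(a) If $A(P,\theta,M)$ reaches $\mathbf k$ under $s$, then $P$ reaches the counter values $(\mathbf k[c])_c$ under $s$.

(b) Suppose that $s_\theta\ge1$ and that $P$ has a run under $s$ with $D$ steps, $U$ of which are $\mathsf{put}$ operations. If $M(s_N-U)\ge3(D+1)(s_\theta+1)$, then $A(P,\theta,M)$ reaches the final counter values of this run under $s$.

With a small threshold, this controller can run any VASS. An additional large threshold provides one equality test, which turns coverability into VASS reachability. An intermediate threshold provides arbitrarily many such tests.

**Theorem 4.** The lower bounds of Theorem 1 hold for acyclic CRAs.

The same construction explains the restriction to canonical automata.

**Corollary 1.** Suppose that some threshold is unbounded on the profiles in $S_E$ with $s_N\ge1$. Then coverability over $E$ is undecidable for reset automata that may increment on cycles.

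## 6 Coverability with Lower Guards Only

Many asynchronous algorithms only wait for messages and never test for their absence. Let $\mathrm{Cov}_{\ge}(T)$ be the restriction of $\mathrm{Cov}(T)$ to CRAs without upper guards. For these automata, more processes and lower thresholds can only help to cover a target. We therefore define
$$s\sqsubseteq s'\iff s_N\le s'_N\ \text{ and }\ s_\theta\ge s'_\theta\text{ for all }\theta\in\Theta .$$
The *front* $F_E$ is the set of $\sqsubseteq$-maximal elements of $S_E$. It is definable in linear integer arithmetic, and it may be empty.

**Theorem 5.** Let $E$ be a fixed environment such that $1\in\Theta$ and $s_N$ is unbounded on $S_E$. Then $\mathrm{Cov}_\ge(S_E)$ is

- PSPACE-complete if $F_E$ is finite,
- Ackermann-complete if $F_E$ is infinite and not of type 3,
- undecidable if $F_E$ has type 3.

The case is computable from $E$, and the lower bounds hold for acyclic automata.

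*Example 3.* In row 3 of Table 1 the front is empty. In rows 4 and 5 every profile is maximal. In row 7, the profiles with $f=t$ are $(N;1,1,t+1,N-t)$ with $N>2t$. They are all maximal, so the front has type 3.

In row 6 the profiles are $(N;1,N-2t,N-t,N-t)$ with $2t+1\le N\le3t+1$. Those with $N=2t+1$ are maximal. Those with $N\ge2t+3$ are not, since $t$ can be increased with $N$ unchanged. As $N-t>N/2$, the front is infinite and $2$-separated.

For the lower bounds, the difficulty is that lower guards cannot stop a second process from starting the controller again. We allow such restarts, and let the controller certify that there are none by guessing a maximal profile and checking it.

**A restartable controller.** Let $P$ be a program without upper guards, whose edges may use an operation $\mathsf{count}$ in place of a counter operation. The automaton $B(P,M)$ has the locations of $A(P,\theta,M)$ and a further location $\mathit{new}$, which is now the only initial one. Its variables are those of $P$ and the $z_q$. Edges are not subdivided.

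- The unguarded rule *Start* leads from $\mathit{new}$ to $f_0$. It increments $z_{q_0}$ and resets all other variables.
- The rule for an edge $e=(q,q')$ requires $z_q\ge1$ and the guard of $e$, and performs the updates of $e$. If $q\ne q'$, it also resets $z_q$ and increments $z_{q'}$.

A rule for $\mathsf{count}$ leads from $\mathit{new}$ to $f_0$. The rules for the other edges move processes as in Sect. 5.

**Certifying the profile.** Suppose that $b+\mathbb N_0u+\mathbb N_0v\subseteq F_E$ and $b_N\ge1$. We use one variable $a_\theta$ for each threshold. For a vector $w$, the code $\mathrm{block}(w)$ performs $w_N$ operations $\mathsf{count}$ and then, for each $\theta$, $w_\theta$ increments of $a_\theta$. The code $\mathrm{Certify}$ is:

1. Execute $\mathrm{block}(u)$ any number $i$ of times.
2. Execute $\mathrm{block}(b)$, omitting one $\mathsf{count}$.
3. Execute $\mathrm{block}(v)$ any number $j$ of times.
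4. Take an edge with guard $\bigwedge_{\theta\in\Theta}a_\theta\ge\theta$.

**Lemma 5.** Let $P$ begin with $\mathrm{Certify}$, possibly with added $\mathsf{put}$ operations, and never return to it. Consider a path of $B(P,M)$ under $s\in S_E$ that passes line 4. Then *Start* occurs only as its first step, the rest of the path follows a run of $P$, and $s=b+iu+jv$ for the numbers $i,j$ chosen in that run.

After $\mathrm{Certify}$, the program can hold a supply of counter units whose size is tied exactly to a threshold. A lower guard can then verify that none of these units is missing, which is a zero test.

## 7 Related Work

Konnov, Veith and Widder [14] proved that counter systems of monotone TAs have bounded diameter under acceleration. The division of a path into segments of constant context, and the sorting of each segment in Theorem 3, follow their method. Lemma 2 is what makes it applicable with resets. Balasubramanian, Esparza and Lazić [2] showed NP-completeness for monotone TAs, with hardness from satisfiability. Kukovec, Konnov and Widder [15] compared several kinds of guards and updates, and proved undecidability with decrements. Synchronous TAs are undecidable as well [24].

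Resets were introduced in [3] and are supported by the TACO toolsuite [9]. The termination guarantees of [3] for safe inputs require that resets are absent from the automaton or from the cycles of its error graph. Theorem 2 places no condition on where resets occur, but it does not cover decrements or increments on cycles. Roupin and Sangnier [23] study networks with shared counters in which a test and an update cannot be combined atomically. Bertrand, Ghorpade and Rubin [5] treat round-based algorithms through messages tagged with round numbers. We are not aware of an earlier classification by the resilience condition.

Several of our gadgets adapt known ideas. Storing a counter as the difference of two variables that wrap around at a parameter comes from undecidability proofs for parametric timed automata [1, 4]. Postponing boundedly many tests to the end of a run is familiar from reversal-bounded counters [13]. Zero tests through complementary counters appear in [19]. The PSPACE upper bound uses a run-copying argument in the style of [11], and the matching lower bound is the usual encoding of Turing machines in propositional planning [7]. Monotonicity in parameters that occur only as lower bounds was used for timed automata in [16].

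## 8 Conclusion

For canonical threshold automata with resets, decidability depends on the resilience condition and is lost exactly when some threshold can grow unboundedly but sublinearly in the number of processes. Without upper guards, and with the threshold $1$ available, the same criterion applies to the Pareto-optimal parameter values for coverability.

The results also apply to parts of an undecidable environment. With $n$ processes, thresholds $1$, $t+1$, $n-t$ and the condition $n>3t$, Theorem 2 verifies at once all instances with $t\le C$ or $n\le Ct$, for any given $C$. We have not classified automata without upper guards when $1$ is not a threshold.

## A Proofs

### Proof of Lemma 1

Write $T$ as a finite union of linear sets. Suppose that one of them, with base $b$, has periods $u,v$ such that $u_N>0$ and $u_\theta=0<v_\theta$ for some $\theta$. Then $\theta$ is intermediate along $b+i^2u+iv$. So $T$ has type 3 and (a) holds.

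Suppose from now on that there are no such periods. Let $c\ge1$ bound all entries of all bases and periods, and put $C=2c$. Consider one linear set and a threshold $\theta$ that is not constant on it. Every period with $u_N>0$ has $u_\theta\ge1$, so $s_N\le c+cs_\theta$ on this set. Hence
$$s_\theta=0\quad\text{or}\quad s_N\le Cs_\theta .\tag{3}$$
A threshold that is constant on the set has value at most $C$. Thus $T$ is $C$-separated, which excludes type 3. This proves (a) and (b).

Call a linear set *unbounded* if some period has $u_N>0$. Every growing sequence has a subsequence in one unbounded linear set. By (3), a threshold that is small along the sequence is constant and positive on that set. A large threshold is not constant on it. Conversely, let $u$ be the sum of the periods of an unbounded linear set. Along $b+iu$, the positive constant thresholds are small and the non-constant ones are large.

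So $T$ has type 1 or 2 iff some unbounded linear set has a positive constant threshold. It has type 2 iff some such set also has a non-constant threshold. This proves (c) and computability.

A linear set that is not unbounded has $s_N\le C$ and is $C$-dense. An unbounded one without a positive constant threshold is $C$-dense by (3). In type 0 there are no other linear sets, and in type 1 all others are rigid. This proves (d). ∎

### Proof of Lemma 2

If $H=\emptyset$, we mark nothing. Otherwise let $\mu=\min_{\theta\in H}s_\theta\ge1$. By (1), the path has at most $C|L|\mu$ incrementing steps. Call every $\mu$-th incrementing step a *pivot*. There are at most $C|L|$ pivots.

For every pivot and every variable $x$, mark the last reset of $x$ at or before the pivot and the first reset of $x$ after it, where these exist. This marks at most $K_0=2C|L||\Gamma|$ steps.

To see that the marking is faithful, let $x$ be stale after step $e$. Let $a$ be the last marked step up to $e$ that resets $x$, with $a=0$ if there is none. The interval $(a,e]$ contains a reset $\sigma$ of $x$, but no marked one. Suppose that it contains a pivot $\pi$.

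- If $\sigma\le\pi$, the last reset of $x$ at or before $\pi$ lies in $[\sigma,\pi]$ and is marked.
- If $\sigma>\pi$, the first reset of $x$ after $\pi$ lies in $(\pi,\sigma]$ and is marked.

Both cases are contradictions. So $(a,e]$ has no pivot, and hence fewer than $\mu$ incrementing steps. This gives $\hat x<\mu$.

By (2) and the monotonicity of shadow values, the real context changes at most $|\Gamma||\Theta|$ times within each of the at most $K_0+1$ segments. Mark these steps too, which gives at most $K$ marks in total. Additional marks neither increase a shadow value nor make a variable stale. So the marking remains faithful, and the context is now constant on segments. ∎

### Proof of Theorem 2

Partition $T$ according to the set $H=\{\theta:s_\theta>C\}$ and the values of the thresholds outside $H$. There are finitely many parts, all semilinear. Fix a part $T'$. Since $T$ is $C$-separated, Lemma 2 applies to $H$ and every $s\in T'$.

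Enumerate all $m\le K$, all rules $\rho_1,\dots,\rho_m$ and all contexts $\beta_0,\dots,\beta_m$. For each choice we build a VASS.

- Its counters are $\mathbf k[\ell]$ for $\ell\in L$, a counter $\nu$, and counters $y_{j,x}$ for $0\le j\le m$ and $x\in\Gamma$.
- Its control state stores a phase $j\le m$, the value $\min(x,C)$ of every variable, and the set of stale variables. We keep only those states in which $\beta_j$ says $x<\theta$ for all stale $x$ and all $\theta\in H$.
- It first creates any number of processes in initial locations and records their number in $\nu$. It then enters phase $0$.
- In phase $j$ it may simulate any rule as an unmarked step. It then also increments $y_{j,x}$ for each $x\in\mathit{inc}$. If $j<m$, it may instead simulate $\rho_{j+1}$ as a marked step and enter phase $j+1$.
- To simulate a rule, it evaluates guards on thresholds in $H$ by $\beta_j$, and the other guards by the stored values. It decrements $\mathbf k[\mathit{from}]$, then increments $\mathbf k[\mathit{to}]$, and updates the control state.

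The shadow value of $x$ is zero at the start of segment $0$, grows by $y_{j,x}$ in segment $j$, and is then updated by $\rho_{j+1}$. So the shadow values at both ends of each segment are fixed affine functions of the final values of the $y_{j,x}$.

The VASS accepts in phase $m$ if $\mathbf k$ satisfies the specification and there is an $s\in T'$ with $s_N=\nu$ under which, for every $j$, the shadow values at both ends of segment $j$ have context $\beta_j$. This is a semilinear condition.

By Lemma 2, every path under some $s\in T'$ that reaches the specification gives an accepting run for some choice. Conversely, take an accepting run with witness $s$. By monotonicity, the shadow values have context $\beta_j$ throughout segment $j$. The restriction on control states therefore makes the marking faithful. By (2), the real values also have context $\beta_j$ throughout segment $j$. So all guards were evaluated correctly, and the simulated sequence is a path under $s$.

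We have produced elementarily many VASS reachability instances of elementary size, which gives the time bound. ∎

### Proof of Theorem 3

Let $H=\{\theta:s_\theta\ge1\}$. Guards on other thresholds have a constant truth value, so the context determines all guards. Take a path to $\mathbf k$ and mark it by Lemma 2.

In each segment, consider the multiset of its rules. As long as it contains a cycle of the location graph, remove one occurrence of each rule of that cycle. This preserves the net effect on the location counters. It also preserves the increments, because the automaton is canonical.

The remaining rules form an acyclic graph. Execute them in a topological order of their source locations, with equal rules consecutive. All moves into a location then precede all moves out of it, and its final count is non-negative. So every source location is occupied when needed. Marked steps are left unchanged. The new sequence has the required form and ends in $\mathbf k$.

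It remains to check the guards. The shadow values at the ends of each segment are unchanged. By monotonicity, the shadow context throughout each new segment is the context of the old one. By (2), it suffices to show that the new marking is faithful.

Let $x$ be stale at a position of the new segment $j$. Its most recent reset lies in a segment $j'\le j$, and no marked step between these segments resets $x$. The resetting rule also occurs in the old segment $j'$. So $x$ is stale at the end of the old segment $j$, and there $\hat x<s_\theta$ for all $\theta\in H$. By monotonicity, this holds throughout the new segment $j$.

For the NP bound, guess $r_1,\dots,r_m$. During $r^c$ each variable changes monotonically, so the guard of $r$ needs to be checked only before the first and the last application. The source location needs $c$ processes, or one if $r$ is a self-loop. The existence of $s\in T$, an initial configuration and suitable $c_i\ge1$ is therefore expressed by an existential formula of linear integer arithmetic of polynomial size. ∎

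### Proof of Lemma 3

Additional processes can stay idle, and $s_N$ is unbounded on $T$. So we may allow any number of processes. Let $C$ bound the constant thresholds. Only the values $\min(x,C)$ matter.

For the first claim, use a VASS with a counter for each location and for each pair $(x,a)$ with $x\in\Gamma$ and $0\le a\le C$. The counter $(x,a)$ is one if $\min(x,C)=a$ and zero otherwise. The VASS creates the processes and then simulates rules, checking and updating one variable at a time. It has polynomial size, so the problem is in EXPSPACE.

Now suppose that there are no upper guards. Updates are monotone in $\mathbf g$, so a rule sequence whose guards hold when started from $\mathbf g=0$ also has this property from every other $\mathbf g$. Two paths can thus be executed one after the other on disjoint sets of processes. Hence the coverable vectors are closed under addition.

Let $\Lambda\supseteq\mathcal I$ be the least set of locations with the following property: if a rule sequence has all its sources in $\Lambda$, and its guards hold when started from $\mathbf g=0$, then all its targets are in $\Lambda$.

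By induction along a path, every occupied location is in $\Lambda$. Conversely, suppose that the sources of such a sequence are coverable. By closure under addition, we can first provide a separate process for each of its steps and then execute it. So its targets are coverable, and hence so is every location in $\Lambda$.

Thus $\kappa$ is coverable iff its support is contained in $\Lambda$. We compute $\Lambda$ in at most $|L|$ rounds of reachability checks on $\{0,\dots,C\}^\Gamma$, which takes polynomial space. ∎

### Proof of Lemma 4

Every rule has an upper guard on $\theta$. If $s_\theta=0$, no rule is enabled and (a) is trivial. Let $s_\theta\ge1$, and call a state $q$ *low* if $z_q<s_\theta$.

The first $s_\theta$ steps must be *Init* steps. Afterwards *Init* is disabled forever, and only $q_0$ is low. If only $q$ is low, then only *Fire* rules for edges leaving $q$ can be enabled. After firing $(q,q')$, exactly $q$ and $q'$ are low. No other edge joins these states, so only *Refill* for $(q,q')$ can be enabled. After $s_\theta$ such steps, only $q'$ is low.

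So the *Fire* steps follow a path in the program graph. They check its guards and perform its updates, and the number of processes in location $c$ equals the value of counter $c$. This proves (a).

For (b), the simulation takes at most $s_\theta+3D(s_\theta+1)\le3(D+1)(s_\theta+1)$ steps. Reserve $U$ processes for the $\mathsf{put}$ operations and the $\mathsf{take}$ operations that match them. Each of the other $s_N-U$ processes can perform $M$ of the remaining steps. ∎

### Proof of Theorem 4

**NP-hardness.** Fix a profile $s^*$ and a threshold $\theta$ with $s^*_N\ge1$ and $s^*_\theta\ge1$. Given a CNF formula, use a variable $x_\lambda$ for each literal $\lambda$. The automaton is a chain of three stages that ends in a location $\mathit{goal}$.

1. For each propositional variable, choose one of its literals $\lambda$ and increment $x_\lambda$ exactly $s^*_\theta$ times.
2. For each clause, pass a guard $x_\lambda\ge\theta$ for one of its literals.
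3. For each propositional variable, pass a guard $x_\lambda<\theta$ for one of its literals.

If the formula is satisfiable, one process reaches $\mathit{goal}$ under $s^*$. Conversely, suppose that a process reaches $\mathit{goal}$ under any profile. Variables never decrease, so stage 3 shows that this process used no two complementary literals in stage 2. Hence the formula is satisfiable.

**Types 1 and 2.** Take $b,u,\theta$ from Lemma 1(c). View a VASS with unit updates and target state $q_f$ as a program $P$. Add an edge $\mathsf{put}\ \mathit{goal}$ from $q_f$ to a new state. Along $b+iu$, the value $s_\theta$ is a positive constant and $s_N\to\infty$.

By Lemma 4, $A(P,\theta,1)$ covers $\mathit{goal}$ iff the VASS reaches $q_f$. It covers $\mathit{goal}$ with all other counter locations empty iff the VASS reaches $q_f$ with all counters zero. So coverability is EXPSPACE-hard and reachability is Ackermann-hard.

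**Coverability in type 2.** Now also $u_\eta>0$. We turn the VASS into a program with two variables $x,y$. Every $\mathsf{put}$ of the VASS increments $x$, and every $\mathsf{take}$ increments $y$. So $x-y$ is the sum of the counters. From $q_f$ the program may enter the following code:

1. Increment both $x$ and $y$ any number of times.
2. Under the guard $x<\eta$, increment both once more.
3. Under the guard $y\ge\eta$, perform $\mathsf{put}\ \mathit{goal}$.

Under any profile, completing this code implies $x\le s_\eta\le y$. So the counters of the VASS were zero at $q_f$.

Conversely, fix a run of the VASS to $q_f$ with all counters zero. Under $s=b+iu$ with $i$ large, it extends to a run of the program that completes the code, with $U=O(1)$ and $D=iu_\eta+O(1)$. Choose $M>3(b_\theta+1)u_\eta/u_N$, which depends only on $E$. Then Lemma 4(b) applies for large $i$. So coverability is Ackermann-hard.

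**Type 3.** Take $b,u,v,\theta$ from Lemma 1(a). We simulate a two-counter machine by a program. Write $m=s_\theta$. We may assume $m\ge1$, since otherwise the automaton cannot move.

The code $\mathrm{tick}(x)$ increments $x$. It then either passes the guard $x<\theta$, or passes the guard $x\ge\theta$ and resets $x$. In the second case we say that $x$ *wraps*. So $\mathrm{tick}(x)$ adds one modulo $m$.

Each counter of the machine is represented as $(x-y)\bmod m$ for two variables of its own.

- A zero test repeats $\mathrm{tick}(x);\mathrm{tick}(y)$ until an iteration in which $x$ wraps. This preserves the represented value. That value is zero iff $y$ wraps in the same iteration.
- An increment executes $\mathrm{tick}(x)$ and then a zero test. It blocks if the result is zero.
- A decrement, which is executed only after a test has shown a non-zero value, is $\mathrm{tick}(y)$.

When the machine halts, the program performs $\mathsf{put}\ \mathit{goal}$. It does so iff the machine halts with both counters always below $m$. By Lemma 4(a), if $A(P,\theta,1)$ covers $\mathit{goal}$, then the machine halts.

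Conversely, suppose that the machine halts. Fix $j$ such that $m=b_\theta+jv_\theta$ exceeds all counter values of its run. Under $b+iu+jv$, neither $m$ nor the run of the program depends on $i$, while $s_N\to\infty$. So Lemma 4(b) applies for large $i$.

Finally, every lower bound for coverability is also one for reachability. ∎

### Proof of Theorem 1

The set $S_E$ is effectively semilinear, so its type is computable by Lemma 1. Lemma 1(b) and Theorem 2 give the Ackermannian upper bounds. Lemma 1(d), Theorem 3 and Lemma 3 give the NP and EXPSPACE upper bounds. The lower bounds are Theorem 4. ∎

### Proof of Corollary 1

Use the automaton from the type 3 case above for the unbounded threshold, and merge $f_0$ and $f_1$ into one location. The proof of Lemma 4(a) is unaffected. The only counter operation is the final $\mathsf{put}\ \mathit{goal}$, so one process can now perform the whole simulation. If the machine halts, any profile with $s_N\ge1$ and sufficiently large $s_\theta$ covers $\mathit{goal}$. ∎

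### Proof of Lemma 5

Initially only *Start* is enabled. After any *Start* step, $z_{q_0}$ is the only non-zero variable. Every other rule keeps exactly one of the $z_q$ non-zero.

Consider the first step that passes line 4, and the last *Start* step before it. The steps between them follow $\mathrm{Certify}$ from its beginning, for some $i$ and $j$. Put $s'=b+iu+jv\in F_E$. Together with that *Start* step, they move exactly $s'_N$ processes out of $\mathit{new}$, so $s'_N\le s_N$. They also set $a_\theta=s'_\theta$, so line 4 gives $s'_\theta\ge s_\theta$ for all $\theta$.

Thus $s'\sqsubseteq s$, and $s=s'$ by maximality. So these steps account for all processes that were ever in $\mathit{new}$. There is no earlier *Start* step, and there can be no later one. In particular, the counter locations were empty at this *Start* step, and the path follows a run of $P$. ∎

### Proof of Theorem 5

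The front is effectively semilinear, so its finiteness and its type are decidable.

**Upper bounds.** Let $W$ be the set of vectors of threshold values that occur in infinitely many profiles of $S_E$. By Dickson's lemma, $W$ has finitely many componentwise minimal elements. For each of them, $w$, the profiles with threshold values $w$ form a rigid set $T_w$.

Let $s\in S_E$. Among the profiles $s'\sqsupseteq s$, only finitely many vectors of threshold values occur. If there are finitely many such profiles, one of them is in $F_E$. Otherwise one of these vectors is in $W$, and then $s$ lies below a profile in some $T_w$.

Without upper guards, a target that is coverable under $s$ is coverable under every $s'\sqsupseteq s$. So it suffices to solve the problem for $F_E$ and for the finitely many $T_w$. The latter are in PSPACE by Lemma 3. A finite front is $C$-dense for some $C$, so Theorem 3 applies. To any front that is not of type 3, Lemma 1(b) and Theorem 2 apply.

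**PSPACE-hardness.** Take a linear bounded automaton and an input. Use one variable for each pair of a cell and a symbol, and one for each pair of a state and a head position. A configuration is represented by the set of non-zero variables.

An unguarded rule increments the variables of the initial configuration and resets all others. For each transition and head position, a rule checks the state and the scanned symbol by guards $x\ge1$. It resets the variables that become false and increments those that become true. All these rules lead from the initial location to a sink. Further rules lead from the initial location to $\mathit{goal}$ if a variable of an accepting state is non-zero.

At all times, the set of non-zero variables is empty or represents a reachable configuration. Since $s_N$ is unbounded, every finite computation can be simulated. So $\mathit{goal}$ is coverable iff the input is accepted.

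**Common setting for the other lower bounds.** An infinite front contains a set $b+\mathbb N_0u$ with $u\ne0$. In this case let $v=0$ and omit line 3 of $\mathrm{Certify}$. For the undecidability proof, take $b,u,v,\theta$ from Lemma 1(a), applied to $F_E$.

In both cases $b$ and $b+u$ are $\sqsubseteq$-incomparable. Hence $u_N>0$, and $u_\eta>0$ for some $\eta\in\Theta$. Replacing $b$ by $b+u$ and then $u$ by $4u$, we may assume $b_N\ge1$ and $u_N\ge4$. Let $M$ be the sum of the threshold entries of $u$. Then each execution of $\mathrm{block}(u)$ brings at least four processes to $f_0$, and one of them can perform all its increments.

**Ackermann-hardness.** Add one $\mathsf{put}\ \mathit{free}$ at the end of $\mathrm{block}(u)$, so that $\mathit{free}=i$ after $\mathrm{Certify}$. Then simulate a VASS with unit updates. An increment of $c$ is $\mathsf{take}\ \mathit{free};\mathsf{put}\ c$, and a decrement is $\mathsf{take}\ c;\mathsf{put}\ \mathit{free}$. From $q_f$ the program may enter the following code, with a new variable $x$:

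1. Any number of times, perform $\mathsf{take}\ \mathit{free}$ followed by $u_\eta$ increments of $x$.
2. Increment $x$ another $b_\eta$ times.
3. Under the guard $x\ge\eta$, perform $\mathsf{put}\ \mathit{goal}$.

Suppose that $B(P,M)$ covers $\mathit{goal}$. By Lemma 5, $s_\eta=b_\eta+iu_\eta$. So line 1 of this code was executed at least $i$ times. Since $\mathit{free}$ and the counters of the VASS sum to $i$, these counters were all zero at $q_f$.

Conversely, fix a run of the VASS to $q_f$ with all counters zero, and use the profile $b+iu$. Of the at least $4i$ processes counted in line 1 of $\mathrm{Certify}$, we use $i$ for the increments there, $i$ for $\mathit{free}$, and $i$ for the increments in the final loop. At least $i$ remain for all other steps, whose number does not depend on $i$. So $\mathit{goal}$ is covered for large $i$.

**Undecidability.** Add $\mathsf{put}\ \mathit{free}$ to every edge of $\mathrm{Certify}$ that increments $a_\theta$. By Lemma 5, $\mathit{free}=s_\theta$ after $\mathrm{Certify}$. We simulate a two-counter machine with counters $c_1,c_2$, implementing increments and decrements as above. Between instructions, $\mathit{free}+c_1+c_2=s_\theta$.

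The non-zero branch of a test decrements and increments the counter. The branch $c_1=0$ uses two auxiliary counters $\mathit{free}'$ and $c_2'$ and a variable $x$, all zero between instructions:

1. Any number of times, move a unit from $\mathit{free}$ to $\mathit{free}'$ or from $c_2$ to $c_2'$, and increment $x$.
2. Under the guard $x\ge\theta$, reset $x$.
3. Any number of times, move one of these units back, and increment $x$.
4. Under the guard $x\ge\theta$, reset $x$.

Line 2 is passed exactly if all $s_\theta$ units were moved, which is possible iff $c_1=0$. Line 4 is passed exactly if all were moved back. The branch $c_2=0$ is symmetric. When the machine halts, the program performs $\mathsf{put}\ \mathit{goal}$. So if $B(P,M)$ covers $\mathit{goal}$, the machine halts.

Conversely, suppose that the machine halts. Fix $j$ such that $b_\theta+jv_\theta$ exceeds $c_1+c_2$ throughout its run, and use the profile $b+iu+jv$. Since $u_\theta=0$, line 1 of $\mathrm{Certify}$ performs no $\mathsf{put}$ and leaves at least $3i$ processes in $f_0$. The length of the remaining run does not depend on $i$, and each of its steps takes at most one process from $f_0$. So $\mathit{goal}$ is covered for large $i$.

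All three constructions have acyclic location graphs. ∎
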